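\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the size of reductions from the quadratic assignment problem
to the quadratic shortest path problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu and Sotirov reduced the quadratic assignment problem (QAP) with symmetric $n\times n$ data
matrices to a quadratic shortest path problem (QSPP) with $n^2$ arcs. We prove that this size is
asymptotically optimal, including the leading constant, in two classes of reductions.
A \emph{value preserving} reduction may depend on the data in any way, but the cost of every
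assignment must occur as the cost of a path. An \emph{algebraic} reduction must preserve only the
optimal value, but its digraph is fixed and its costs are rational functions of the data.
Both need $n^2-\mathcal{O}(n\log n/\log\log n)$ arcs. For the first class, this is shown by one
explicit instance whose entries have polynomially many bits.

We then allow a reduction to use $T$ instances of the QSPP. If $T\le n^{\alpha n}$ for a fixed
$\alpha<1/2$, then the least number of arcs per instance is $(1+o(1))\,n^2/T^{1/n}$ in both classes.
If $d$ arcs may interact, where $d$ is fixed and even, and $T^{1/n}=o(n)$, then it is
$\Theta\bigl(n\,(n/T^{1/n})^{2/d}\bigr)$. The lower bounds also hold for the number of variables in
reductions of these two classes to binary programs with arbitrary constraints.
\end{abstract}

\section{Introduction}

In the quadratic shortest path problem (QSPP), a path in a digraph pays for each of its arcs and
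for each pair of its arcs, and one asks for a cheapest $s$-$t$ path. In the quadratic assignment
problem (QAP), one places $n$ facilities on $n$ locations so as to minimize the sum of flows times
distances.

Rostami et al.~\cite{RMFB} reduced the QAP to the QSPP using $n^3-2n^2+3n$ arcs. Hu and
Sotirov~\cite[Theorem~3.1]{HS} lowered this number to $n^2$, which turns QAP benchmarks into QSPP
instances of moderate size. One may hope for a further saving. An assignment is described by about
$n\log_2 n$ bits. Moreover, a QAP instance has only $\mathcal{O}(n^2)$ parameters, whereas a QSPP
instance with $m$ arcs has about $m^2/2$. These two counts leave room for a reduction of nearly
linear size.

The same question arises in quadratic unconstrained binary optimization (QUBO), where the usual
model of the QAP has $n^2$ variables. With constraints, $(n-1)^2$ variables suffice, see
e.g.,~\cite{DKS}. Friedl et al.~\cite{FGKN} use sorting networks to describe the set of
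permutations by a much smaller QUBO, so feasibility is not the obstacle. Glos et al.~\cite{GKZ}
save variables for the travelling salesman problem by raising the degree of the objective.

The closest lower bounds that we know concern general objective functions. Anthony et
al.~\cite{ABCG} give tight worst-case bounds on the number of auxiliary variables needed to make a
pseudo-Boolean function quadratic. Berwald, Chancellor and Dridi~\cite{BCD} count degrees of freedom
to argue that a unary encoding is optimal when arbitrary pairwise interactions of discrete
variables have to be represented. The interactions of the QAP are symmetric products of flows and
distances, and they matter only on permutations. We are not aware of an earlier lower bound for
this problem that exceeds the order $n\log n$.

Our starting point is to compare the dimensions of two spaces spanned by products of functions.
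This method was used by Shoup and Smolensky~\cite{SS} for arithmetic circuits, together with
generic or rapidly growing coefficients, and by Radhakrishnan, Sen and Venkatesh~\cite{RSV} for
the set membership problem. A direct application gives bounds up to a constant factor, see
Section~\ref{sec:higher}. To obtain the exact constants, we combine it with Young's rule and
with Br\'egman's bound on the permanent. \\

\noindent
\textbf{Main results and outline.}\\
In Section~\ref{sec:form}, we define value preserving and algebraic reductions. Some restriction
of this kind is necessary, since an unrestricted reduction could solve the QAP and output one arc.
In Section~\ref{sec:red}, we give the constructions behind our upper bounds, and show that both
classes of reductions lead to the same condition on subsets of the symmetric group.

In Section~\ref{sec:one}, we prove that a reduction of either class to one QSPP instance needs
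$n^2-\mathcal{O}(n\log n/\log\log n)$ arcs. Thus, within these classes, the reduction
from~\cite{HS} cannot be improved by any constant factor.

In Section~\ref{sec:many}, we consider reductions to $T$ instances, such as those obtained by
branching. For $T\le n^{\alpha n}$ with fixed $\alpha<1/2$, we prove that the optimal size in
either class is $(1+o(1))\,n^2/T^{1/n}$. This size is attained by deleting arcs at random from the
digraph of~\cite{HS}.

In Section~\ref{sec:higher}, we treat the shortest path problems of order $d$ studied by \c{C}ela
et al.~\cite{CKLWW}. For fixed even $d$ and $T^{1/n}=o(n)$, we determine the optimal size up to a
constant factor. For one instance it is $\Theta(n^{1+2/d})$. This lower bound also holds for $0/1$
data and approximate costs, provided that the paths which represent the assignments do not depend
on the data.

\section{Problem formulation}\label{sec:form}

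Let $n\ge 3$, let $[n]=\{1,\ldots,n\}$, and let $S_n$ be the group of permutations of $[n]$.
A QAP instance is a triple $w=(A,B,C)$ of nonnegative integer $n\times n$ matrices, where $A$ and
$B$ are symmetric and have zero diagonal. The cost of an assignment $\pi\in S_n$ is
\[
f_w(\pi)=\sum_{i,i'} a_{ii'}\,b_{\pi(i)\pi(i')}+\sum_i c_{i\pi(i)} .
\]
Let $x_{ij}(\pi)$ be one if $\pi(i)=j$, and zero otherwise. A \emph{pair} is a two-element subset
of $[n]$. For pairs $I=\{i,i'\}$ and $J=\{j,j'\}$ we write $a_I=a_{ii'}$, $b_J=b_{jj'}$ and
\[
z_{IJ}=x_{ij}x_{i'j'}+x_{ij'}x_{i'j}.
\]
Thus $z_{IJ}$ is the indicator function of the event $\pi(I)=J$. Our lower bounds use only
instances with $C=0$, for which
\begin{equation}\label{eq:fz}
f_w=2\sum_{I,J}a_I\,b_J\,z_{IJ}.
\end{equation}

Let $d\ge2$. A \emph{program} of size $m$ and order $d$ consists of a nonempty feasible set
$Y\subseteq\{0,1\}^m$ and a real polynomial $q$ of degree at most $d$ in $m$ variables. A QSPP
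instance $(G,s,t,c,Q)$ with $m$ arcs is a program of size $m$ and order two: $Y$ consists of the
characteristic vectors of the $s$-$t$ paths, and $q(y)=y^{\mathrm T}Qy+c^{\mathrm T}y$. As
in~\cite{HS}, parallel arcs are allowed. The same feasible set with an objective of degree at most
$d$ is a shortest path instance of order $d$. A QUBO is a program of order two with $Y=\{0,1\}^m$.

We consider two classes of reductions to $T$ programs of size $m$ and order $d$.
\begin{itemize}
\item A \emph{value preserving} reduction assigns $T$ programs to every instance $w$. For every
$\pi\in S_n$, one of these programs must have a feasible point with objective value $f_w(\pi)$.

\item An \emph{algebraic} reduction consists of fixed feasible sets $Y_1,\ldots,Y_T$ and objectives
$p_\tau(w,y)/h_\tau(w)$, $\tau\in[T]$. Here $p_\tau$ and $h_\tau$ are real polynomials, and
$p_\tau$ has degree at most $d$ in $y$. For every instance $w$, there must be an index $\tau$ with
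$h_\tau(w)\ne0$ and
\[
\min_{y\in Y_\tau}\frac{p_\tau(w,y)}{h_\tau(w)}=\min_{\pi\in S_n}f_w(\pi).
\]
\end{itemize}
A value preserving reduction has unlimited running time. Its feasible sets, its objectives and the
point that represents $\pi$ may all depend on $w$. An algebraic reduction need not specify any
correspondence between assignments and feasible points. It may select one of the $T$ programs by
an arbitrary rule, or solve all of them and return the best value. Since an objective may be
rescaled and may have a constant term, nothing is gained by preserving costs only up to an
affine transformation (with rational dependence on $w$ in the algebraic case).

For special data, far fewer than $n^2$ variables can be enough.

\begin{example}
Let $b_{jj'}=(j-j')^2$ and $C=0$, and let $A$ be arbitrary. Then
$f_w(\pi)=\sum_{i,i'}a_{ii'}(\pi(i)-\pi(i'))^2$ is a quadratic polynomial in the binary digits of
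$\pi(1)-1,\ldots,\pi(n)-1$. Hence all assignment costs occur in a program of order two and size
$n\lceil\log_2 n\rceil$.
\end{example}

We call a set $X\subseteq S_n$ \emph{$(m,d)$-encodable} if there is a map $y:X\to\{0,1\}^m$ with
the following property. For all pairs $I,J$, there is a polynomial $q_{IJ}$ of degree at most $d$
such that
\begin{equation}\label{eq:enc}
z_{IJ}(\pi)=q_{IJ}(y(\pi))\qquad\text{for all }\pi\in X .
\end{equation}

\section{Reductions from the QAP}\label{sec:red}

We first construct reductions that belong to both classes. We then show that every reduction
splits $S_n$ into $T$ encodable sets.

\subsection{Upper bounds}

\begin{proposition}\label{prop:upper}
Let $d\ge2$ be even, let $T\ge1$, and put $\ell=\min\{n,\lceil n\,(n^2/T)^{1/n}\rceil\}$. There is
a reduction to $T$ shortest path instances of order $d$, each with
\[
\frac{dn}{2}\,\bigl\lceil \ell^{2/d}\bigr\rceil
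\]
arcs, that is both value preserving and algebraic. The digraphs are acyclic and all costs are
nonnegative.
\end{proposition}

\begin{proof}
For $\tau\in[T]$ and $i\in[n]$, choose an $\ell$-element list $L_{\tau i}\subseteq[n]$ uniformly
and independently. Say that $\tau$ covers $\pi$ if $\pi(i)\in L_{\tau i}$ for all $i$. If $\ell=n$,
then every permutation is covered. Otherwise, a given permutation remains uncovered with
probability
\[
\bigl(1-(\ell/n)^n\bigr)^T\le e^{-n^2}<1/n! .
\]
We can therefore fix lists such that every permutation is covered.

The digraph of instance $\tau$ is a chain of $dn/2$ bundles, each of which consists of
$\lceil\ell^{2/d}\rceil$ parallel arcs. Every facility $i$ owns $d/2$ bundles. There are at least
$\ell$ ways to select one arc from each of them, and we fix a map from these selections onto
$L_{\tau i}$. An $s$-$t$ path now defines a map $\varphi:[n]\to[n]$. The indicator $\xi_{ij}$ of
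$\varphi(i)=j$ is a sum of monomials of degree $d/2$ in the arc variables. We take the objective
\[
\sum_{i\ne i'}\sum_{j,j'}a_{ii'}b_{jj'}\,\xi_{ij}\xi_{i'j'}+\sum_{i,j}c_{ij}\xi_{ij}
+M\sum_{i\ne i'}\sum_j\xi_{ij}\xi_{i'j},
\]
where $M=1+\bigl(\sum a_{ii'}\bigr)\bigl(\sum b_{jj'}\bigr)+\sum c_{ij}$. Its coefficients are
polynomials in $w$. If $\varphi$ is a permutation, then the path costs $f_w(\varphi)<M$. Every other
path costs at least $M$. Each permutation is defined by a path in every instance that covers it,
so both definitions are satisfied.
\end{proof}

For $d=2$ and $T=1$, this is the reduction of Hu and Sotirov with the roles of facilities and
locations exchanged.\footnote{In the arXiv version of~\cite{HS}, the penalty $M$ is written on
pairs of parallel arcs. It belongs on pairs of arcs that have the same label and lie in different
bundles.}

\subsection{Value preserving reductions}

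Let $p=\binom n2$, and number the pairs by a bijection $\iota$ onto $\{0,\ldots,p-1\}$. Put
$N=(n^2+1)^d$ and $R=(N+1)!+1$. We define the instance $w^*$ by
\[
a_I=R^{\,\iota(I)},\qquad b_J=R^{\,p\,\iota(J)},\qquad C=0 .
\]
For fixed $d$, its entries have $\mathcal{O}(n^{2d+4}\log n)$ bits.

\begin{lemma}\label{lem:value}
Consider $T$ programs of size $m$ and order $d$. If each of the numbers $f_{w^*}(\pi)$,
$\pi\in S_n$, is the objective value of a feasible point in one of them, then $S_n$ is a union of
$T$ sets that are $(m,d)$-encodable.
\end{lemma}

\begin{proof}
If $m\ge n^2$, then $S_n$ itself is encodable by the variables $x_{ij}$. So let $m<n^2$. For every
$\pi$, select a program and a feasible point $y(\pi)$ of value $f_{w^*}(\pi)$. Let $X$ be the set of
permutations for which a given program is selected. We show that $y$ satisfies~\eqref{eq:enc}
on $X$.

Let $v(\pi)$ list the values at $y(\pi)$ of all monomials of degree at most $d$. This is a nonzero
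$0/1$ vector with at most $N$ entries, and $f_{w^*}(\pi)$ is a linear function of $v(\pi)$ on $X$.
Take a minimal linearly dependent subfamily of $(v(\pi))_{\pi\in X}$. It has at most $N+1$ members.
By Cramer's rule, its dependency $\sum_\pi\lambda_\pi v(\pi)=0$ can be scaled so that each
$\lambda_\pi$ is, up to sign, a minor of a $0/1$ matrix of order at most $N$. Thus the $\lambda_\pi$
are integers with $|\lambda_\pi|\le N!$. We have $\sum_\pi\lambda_\pi f_{w^*}(\pi)=0$, which
by~\eqref{eq:fz} reads
\[
\sum_{I,J}R^{\,\iota(I)+p\,\iota(J)}\,u_{IJ}=0,\qquad\text{where }
u_{IJ}=\sum_\pi\lambda_\pi z_{IJ}(\pi).
\]
The exponents are distinct, and the $u_{IJ}$ are integers with $|u_{IJ}|\le(N+1)!<R$. A nonzero
$u_{IJ}$ with the smallest exponent would be divisible by $R$. Hence all $u_{IJ}$ are zero.

The minimal dependencies span the space of all dependencies. Therefore every linear relation among
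the vectors $v(\pi)$, $\pi\in X$, also holds among the numbers $z_{IJ}(\pi)$. It follows that
$z_{IJ}(\pi)$ is a linear function of $v(\pi)$ on $X$, which is~\eqref{eq:enc}.
\end{proof}

\subsection{Algebraic reductions}

The next proof rests on the fact that there are only finitely many feasible points, while the data
can be chosen generically. This idea also underlies the lower bounds in~\cite{ABCG}.

\begin{lemma}\label{lem:alg}
If there is an algebraic reduction to $T$ programs of size $m$ and order $d$, then $S_n$ is a union
of $T$ sets that are $(m,d)$-encodable.
\end{lemma}

\begin{proof}
Set $C=0$, and regard $w$ as the real vector of all $a_I$ and $b_J$. Discard the indices $\tau$ for
which $h_\tau$ has become the zero polynomial.

Fix $\pi\in S_n$, and let $\Omega$ be the set of positive vectors $w$ for which $\pi$ is the only
optimal assignment. This set is open and closed under positive scaling. To see that it is nonempty,
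take distinct numbers $a_I\in(0,1)$ and put $b_{\pi(I)}=1-a_I$. Then
\[
f_w(\sigma)-f_w(\pi)=\sum_I\bigl(a_I-a_{\pi^{-1}\sigma(I)}\bigr)^2 .
\]
This is positive for $\sigma\ne\pi$, since for $n\ge3$ only the identity fixes all pairs.
Consequently, $\Omega$ contains boxes of integer points with arbitrarily long sides.

By the definition of an algebraic reduction, the polynomial
\[
\prod_\tau\prod_{y\in Y_\tau}\bigl(p_\tau(w,y)-h_\tau(w)f_w(\pi)\bigr)
\]
vanishes at every integer point $w\in\Omega$. It is therefore the zero polynomial, and so is one of
its factors. Select such a factor, say the one given by $\tau(\pi)$ and $y(\pi)$.

Now fix $\tau$ and let $X=\{\pi:\tau(\pi)=\tau\}$. Let $W\subseteq\R^X$ be the space of functions
$\pi\mapsto q(y(\pi))$ with $\deg q\le d$. The restriction of $f_w$ to $X$ belongs to $W$ for every
real $w$ with $h_\tau(w)\ne0$. These vectors are dense and $W$ is closed, so the same holds for all
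$w$. Taking $a_I=b_J=1$ and all other entries zero, we find that $z_{IJ}$ restricted to $X$
belongs to $W$.
\end{proof}

\section{Reductions to one QSPP instance}\label{sec:one}

There are about $n^4/4$ functions $z_{IJ}$, and about $m^2/2$ quadratic monomials in $m$ variables.
Comparing these numbers cannot give more than $m\ge(1-o(1))\,n^2/\sqrt2$. The loss occurs because
$z_{IJ}$ does not distinguish the two bijections from $I$ to $J$. We show that this loss disappears
for products of many such functions.

Let $k\ge1$ and $r=2k\le n$. A \emph{block product} of length $k$ is a function
\[
z_{I_1J_1}z_{I_2J_2}\cdots z_{I_kJ_k},
\]
where $I_1,\ldots,I_k$ are disjoint pairs and $J_1,\ldots,J_k$ are disjoint pairs.

\begin{lemma}\label{lem:dim}
If $X$ is $(m,2)$-encodable, then the restrictions to $X$ of the block products of length $k$ span
a space of dimension at most $(m+r)^r/r!$.
\end{lemma}

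\begin{proof}
By~\eqref{eq:enc}, each of them is a polynomial of degree at most $r$ in $y(\pi)$. There are
$\binom{m+r}{r}\le(m+r)^r/r!$ monomials of degree at most $r$ in $m$ variables.
\end{proof}

We recall some facts about the symmetric group, see e.g.,~\cite{Fulton}. For a partition $\lambda$
of an integer $\nu$, let $N_\lambda$ be the number of standard Young tableaux of shape $\lambda$.
We write $\lambda\unrhd\mu$ if $\lambda_1+\cdots+\lambda_j\ge\mu_1+\cdots+\mu_j$ for all $j$. The
Young subgroup $H_\mu\le S_\nu$ consists of the permutations that preserve consecutive blocks of
sizes $\mu_1,\mu_2,\ldots$.
\begin{itemize}
\item[(F1)] The group algebra $\R[S_\nu]$ is a direct sum of full matrix algebras, one of order
$N_\lambda$ for each partition $\lambda$ of $\nu$. In particular, $\sum_\lambda N_\lambda^2=\nu!$.

\item[(F2)] The irreducible representation indexed by $\lambda$ contains a nonzero vector fixed by
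$H_\mu$ if and only if $\lambda\unrhd\mu$. This is a consequence of Young's rule.

\item[(F3)] The sum of $N_\lambda^2$ over the partitions of $\nu$ with more than $k$ parts is the
number of permutations of $[\nu]$ that have a decreasing subsequence of length $k+1$, see
Schensted~\cite{Sch}.
\end{itemize}

The following lemma is a standard consequence. Its analogue for pointwise stabilizers is used by
Ellis, Friedgut and Pilpel~\cite{EFP}.

\begin{lemma}\label{lem:ideal}
The indicator functions of the sets $\sigma H_\mu\sigma'$, where $\sigma,\sigma'\in S_\nu$, span a
space of dimension $\sum_{\lambda\unrhd\mu}N_\lambda^2$.
\end{lemma}

\begin{proof}
This space is the two-sided ideal of $\R[S_\nu]$ generated by $g=\sum_{h\in H_\mu}h$. By (F1), it
is the sum of those matrix algebras in which $g$ has a nonzero component. In every representation,
$g/|H_\mu|$ is a projection onto the vectors fixed by $H_\mu$. Now apply (F2).
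\end{proof}

We write $(2^k)$ for the partition with $k$ parts equal to two, and put $\varepsilon_k=4^k/k!$.

\begin{lemma}\label{lem:most}
For $r=2k$ we have $\sum_{\lambda\unrhd(2^k)}N_\lambda^2\ge(1-\varepsilon_k)\,r!$.
\end{lemma}

\begin{proof}
If a partition $\lambda$ of $2k$ has at most $k$ parts, then for $j\le k$ its first $j$ parts have
average at least two. Hence $\lambda\unrhd(2^k)$. By (F3) and the union bound, the remaining
partitions contribute at most
$r!\binom{2k}{k+1}/(k+1)!\le\varepsilon_k\,r!$ to $\sum_\lambda N_\lambda^2=r!$.
\end{proof}

\begin{theorem}\label{thm:one}
Every value preserving or algebraic reduction from the QAP to one program of order two has size
\[
m\ge n^2-\mathcal{O}\Bigl(\frac{n\log n}{\log\log n}\Bigr).
\]
Moreover, the bound holds for the number of arcs of every QSPP instance in which all assignment
costs of $w^*$ (defined with $d=2$) occur as path costs.
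\end{theorem}

\begin{proof}
By Lemma~\ref{lem:value} or Lemma~\ref{lem:alg}, the group $S_n$ is $(m,2)$-encodable. Let $k$ be
the least positive integer with $\varepsilon_k\le1/n$, and let $r=2k$. Then
$k=\mathcal{O}(\log n/\log\log n)$, so we may assume that $n\ge2r$.

On $S_n$, a block product is the indicator function of the set
$\{\pi:\pi(I_1)=J_1,\ldots,\pi(I_k)=J_k\}$. These sets are exactly the sets $\sigma H_\mu\sigma'$
with $\mu=(n-r,2^k)$. Hence Lemma~\ref{lem:ideal} gives the dimension of the span of the block
products.

Let $\kappa\unrhd(2^k)$ be a partition of $r$. Then $\lambda=(n-r,\kappa)$ is a partition of $n$,
and $\lambda\unrhd\mu$. We construct standard tableaux of shape $\lambda$ as follows. Put
$1,\ldots,r$ at the beginning of the first row. Choose $r$ of the other $n-r$ numbers, and arrange
them in the lower rows according to a standard tableau of shape $\kappa$. Complete the first row in
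increasing order. The columns increase because $\kappa_1\le r$. Thus
\[
N_\lambda\ge\binom{n-r}{r}N_\kappa\ge\frac{(n-2r)^r}{r!}\,N_\kappa .
\]
Summing the squares over $\kappa$, and using Lemmas~\ref{lem:dim} and~\ref{lem:most}, we obtain
\[
\frac{(m+r)^r}{r!}\ge\Bigl(1-\frac1n\Bigr)\frac{(n-2r)^{2r}}{r!}.
\]
It follows that $m\ge(1-1/n)(n-2r)^2-r\ge n^2-(4r+1)\,n$.
\end{proof}

\section{Reductions to several QSPP instances}\label{sec:many}

For a reduction to $T$ programs, we only know that some encodable set has at least $n!/T$ elements.
This set may be a tiny part of $S_n$, and it need not have any symmetry. We replace it by a family
of matchings of the same cardinality, and then show that this family is covered by a small number of
bipartite graphs with about $m$ edges each.

\subsection{From encodable sets to matchings}

We regard $[n]\times[n]$ as the edge set of a complete bipartite graph. A \emph{complex} is a
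family of matchings of this graph that is closed under taking subsets. The first part of the next
proof is the usual construction of standard monomials, see e.g.,~\cite{ARS}.

\begin{lemma}\label{lem:complex}
Let $X\subseteq S_n$ be $(m,2)$-encodable, let $r=2k\le n$, and put $D=m+r+4n^2/\sqrt k$. There is a
complex $\Delta$ with $|\Delta|=|X|$ that has at most $D^r/r!$ members of size $r$.
\end{lemma}

\begin{proof}
For $F\subseteq[n]\times[n]$, let $x_F$ be the function $\prod_{(i,j)\in F}x_{ij}$ on $X$. Give the
edges distinct powers of two as weights. Order the sets $F$ by size, and sets of equal size by total
weight. Let $\Delta$ consist of those $F$ for which $x_F$ is not in the span of the functions
$x_{F'}$ with $F'$ earlier than $F$.

The functions $x_F$ span $\R^X$, since the perfect matchings give the indicator functions of the
points of $X$. Hence $\{x_F:F\in\Delta\}$ is a basis, and $|\Delta|=|X|$. If $F$ is not a matching,
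then $x_F=0$ and $F\notin\Delta$. Next, suppose that $F\notin\Delta$, and let $(i,j)\notin F$.
Write $x_F$ as a combination of earlier functions $x_{F'}$, and multiply by $x_{ij}$. Each set
$F'\cup\{(i,j)\}$ is earlier than $F\cup\{(i,j)\}$. Indeed, it is smaller if $(i,j)\in F'$, and
otherwise adding the edge preserves the comparison. Thus $F\cup\{(i,j)\}\notin\Delta$, which shows
that $\Delta$ is a complex.

It remains to bound the dimension of the span of the $x_F$ over all matchings $F$ of size $r$. Fix
$r$ facilities and $r$ locations, and identify the perfect matchings between them with $S_r$.
Consider the linear map $\R[S_r]\to\R^X$ that sends $F$ to $x_F$. It sends the indicator function of
each set $\sigma H_{(2^k)}\sigma'$ to the restriction of a block product. By
Lemmas~\ref{lem:ideal} and~\ref{lem:most}, these indicator functions span a subspace of $\R[S_r]$
of codimension at most $\varepsilon_k r!$. Hence the image of the map is spanned by block products
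and at most $\varepsilon_k r!$ further functions.

There are $\binom nr^2$ choices of the facilities and locations. By Lemma~\ref{lem:dim}, the number
of members of $\Delta$ of size $r$ is therefore at most
\[
\frac{(m+r)^r}{r!}+\binom nr^2\varepsilon_k\,r!\le\frac{(m+r)^r+\varepsilon_k n^{2r}}{r!}.
\]
Since $\varepsilon_k\le(4e/k)^k\le(4/\sqrt k)^r$, the numerator is at most $D^r$.
\end{proof}

\subsection{Counting matchings}

Br\'egman~\cite{Bre} proved that a balanced bipartite graph with positive degrees $\delta_i$ on one
side has at most $\prod_i(\delta_i!)^{1/\delta_i}$ perfect matchings. We need the following
consequence for matchings of all sizes.

\begin{lemma}\label{lem:bregman}
A graph $E\subseteq[n]\times[n]$ with at most $D$ edges contains at most
$e^{-n}\bigl(\sqrt{D/n}+4\bigr)^{2n}$ matchings.
\end{lemma}

\begin{proof}
For an integer $\delta\ge1$ we have $\delta!\le e\sqrt\delta\,(\delta/e)^\delta$ and
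$e\sqrt\delta\le4^{\sqrt\delta}\le(1+1/\sqrt\delta)^{2\delta}$. Hence
$(\delta!)^{1/\delta}\le(\sqrt\delta+1)^2/e$. Let $\delta_i$ be the degree of facility $i$ in $E$,
and put $\beta_i=(\sqrt{\delta_i}+1)^2/e$. By concavity,
\[
\sum_i\beta_i\le n\beta,\qquad\text{where }\beta=\bigl(\sqrt{D/n}+1\bigr)^2/e .
\]
Fix $u$ facilities and $u$ locations, and count the matchings that leave exactly these vertices
uncovered. By Br\'egman's bound, their number is at most the product of the $\beta_i$ over the
other $n-u$ facilities. For $u<n$, the inequality of arithmetic and geometric means bounds this
product by $\bigl(n\beta/(n-u)\bigr)^{n-u}\le\beta^{n-u}e^u$. The last bound also holds for $u=n$.
The total number of matchings is thus at most
\[
\sum_{u=0}^n\binom nu^2\beta^{n-u}e^u\le\bigl(\sqrt\beta+\sqrt e\bigr)^{2n}
=e^{-n}\bigl(\sqrt{D/n}+1+e\bigr)^{2n}.\qedhere
\]
\end{proof}

A graph with $D$ edges has at most $D^r/r!$ matchings of size $r$. The next lemma shows that this
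property alone gives nearly the same bound for any complex. Its proof covers the complex by graphs
indexed by small sets, in the spirit of Kleitman and Winston~\cite{KW}.

\begin{lemma}\label{lem:cover}
Let $r\ge1$ and $D>0$. If a complex $\Delta$ has at most $D^r/r!$ members of size $r$, then
\[
|\Delta|\le n^{2r}\,e^{-n}\Bigl(\sqrt{(D+r)/n}+4\Bigr)^{2n}.
\]
\end{lemma}

\begin{proof}
We start with $\mathcal F=\Delta$ and delete members of $\mathcal F$ in rounds. Call a set $F$ of
fewer than $r$ edges \emph{active} if it is contained in a current member of $\mathcal F$, and let
$E(F)$ be the union of all current members that contain it. As long as some active $F$ has
$|E(F)|\le D+r$, delete all members that contain $F$.

Suppose that $\mathcal F$ is nonempty when this process stops. Then the empty set is active. Every
active $F$ has more than $D$ extensions by an edge of $E(F)\setminus F$, and each extension is
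again contained in a member of $\mathcal F$. Extending $r$ times, we obtain more than $D^r$
sequences of $r$ distinct edges. The edges of each sequence form a member of $\Delta$, because
$\Delta$ is closed under taking subsets. Thus $\Delta$ has more than $D^r/r!$ members of size $r$,
a contradiction.

Hence all members of $\Delta$ are deleted. No set $F$ is used twice, so there are at most
$\sum_{j<r}n^{2j}\le n^{2r}$ rounds. The members deleted in one round are matchings of a graph with
at most $D+r$ edges, and Lemma~\ref{lem:bregman} bounds their number.
\end{proof}

\subsection{The optimal size}

\begin{theorem}\label{thm:many}
Fix $0\le\alpha<1/2$, and let $1\le T\le n^{\alpha n}$. In each of the two classes, the least size
of a reduction from the QAP to $T$ programs of order two is
\[
(1+o(1))\,\frac{n^2}{T^{1/n}}\qquad\text{as }n\to\infty,
\]
uniformly in $T$. The same holds if the programs are required to be QSPP instances on acyclic
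digraphs with nonnegative costs.
\end{theorem}

\begin{proof}
Put $m_0=n^2/T^{1/n}\ge n^{2-\alpha}$. Proposition~\ref{prop:upper} gives QSPP instances with at
most $n+n^{2/n}m_0=(1+o(1))\,m_0$ arcs.

Conversely, consider a reduction of size $m$. By Lemma~\ref{lem:value} or Lemma~\ref{lem:alg}, there
is an $(m,2)$-encodable set $X$ with $|X|\ge n!/T\ge(n/e)^n/T$. Let $n$ be large, and take
$k=\lfloor n/\ln^2n\rfloor$ and $r=2k$. Lemmas~\ref{lem:complex} and~\ref{lem:cover} give
\[
\frac{(n/e)^n}{T}\le n^{2r}e^{-n}\Bigl(\sqrt{(D+r)/n}+4\Bigr)^{2n},
\]
where $D+r=m+\mathcal{O}(n^{3/2}\log n)$. Taking roots of order $2n$, we get
\[
\sqrt{(D+r)/n}\ge n^{-r/n}\sqrt{m_0/n}-4 .
\]
Here $n^{-r/n}\ge e^{-2/\ln n}=1-o(1)$ and $m_0/n\ge\sqrt n$. Therefore $D+r\ge(1-o(1))\,m_0$.
Finally, $n^{3/2}\log n=o(m_0)$ because $\alpha<1/2$. Hence $m\ge(1-o(1))\,m_0$.
\end{proof}

In particular, saving any fixed fraction of the $n^2$ arcs requires exponentially many instances.

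\begin{corollary}\label{cor:exp}
Fix $0<\gamma<1$. A value preserving or algebraic reduction from the QAP to QSPP instances with at
most $\gamma n^2$ arcs uses at least $(1/\gamma-o(1))^n$ instances.
\end{corollary}

\begin{proof}
This is clear if $T>n^{n/4}$. Otherwise, Theorem~\ref{thm:many} gives
$\gamma\ge(1-o(1))\,T^{-1/n}$.
\end{proof}

\section{Interaction costs of higher order}\label{sec:higher}

In this section we allow any order $d$ and any number $T$ of programs, at the price of a constant
factor. The argument follows the proof of~\cite[Theorem~5]{RSV}, and it uses only the zeros of the
functions $z_{IJ}$. We call $X$ \emph{weakly $(m,d)$-encodable} if, in place of~\eqref{eq:enc}, we
only require for $\pi\in X$ that $q_{IJ}(y(\pi))=0$ if and only if $z_{IJ}(\pi)=0$.

\begin{proposition}\label{prop:weak}
If $S_n$ is a union of $T$ weakly $(m,d)$-encodable sets, then
\begin{equation}\label{eq:weak}
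m\ge\frac{dn}{2}\left(\frac1e\Bigl(\frac{n}{4\,T^{1/n}}\Bigr)^{2/d}-1\right).
\end{equation}
\end{proposition}

\begin{proof}
One of the sets, say $X$, has at least $n!/T$ elements. Let $k=\lfloor n/2\rfloor$ and
$I_j=\{2j-1,2j\}$ for $j\in[k]$. Call two permutations equivalent if they map each $I_j$ to the same
pair. An equivalence class has $2^k$ elements, so $X$ meets at least $n!/(2^kT)$ classes.

For the class with images $J_1,\ldots,J_k$, the function $\prod_j q_{I_jJ_j}(y(\pi))$ on $X$ is
nonzero exactly on that class. The functions that belong to the classes meeting $X$ have disjoint
nonempty supports, and are therefore linearly independent. They are polynomials of degree at most
$dk$ in $y(\pi)$. Since $\sqrt2\,e<4$, and since $e^u(1+m/u)^u$ increases with $u>0$, we obtain
\[
\Bigl(\frac{n}{4\,T^{1/n}}\Bigr)^n\le\frac{n!}{2^kT}\le\binom{m+dk}{dk}
\le\Bigl(e\Bigl(1+\frac{m}{dk}\Bigr)\Bigr)^{dk}
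\le\Bigl(e\Bigl(1+\frac{2m}{dn}\Bigr)\Bigr)^{dn/2}.
\]
Solving for $m$ gives~\eqref{eq:weak}.
\end{proof}

\begin{theorem}\label{thm:higher}
Fix $d\ge2$, and suppose that $T^{1/n}=o(n)$. Every value preserving or algebraic reduction from the
QAP to $T$ programs of order $d$ has size
\[
\Omega\Bigl(n\,\bigl(n/T^{1/n}\bigr)^{2/d}\Bigr).
\]
If $d$ is even, then shortest path instances of order $d$ attain this bound up to a constant factor.
\end{theorem}

\begin{proof}
The lower bound follows from Lemmas~\ref{lem:value} and~\ref{lem:alg} and
Proposition~\ref{prop:weak}. The upper bound follows from Proposition~\ref{prop:upper}, in which
$\ell=\mathcal{O}(n/T^{1/n})$.
\end{proof}

In the reduction of~\cite{HS}, the path that represents an assignment is the same for all data.
Under this assumption, neither large numbers nor exact costs are needed for the lower bound.

\begin{corollary}\label{cor:approx}
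Fix $d\ge2$, and let $y:S_n\to\{0,1\}^m$ be any map. Suppose that for every QAP instance $w$ with
$0/1$ entries there are a number $\rho\ge1$ and a polynomial $q$ of degree at most $d$ such that
\[
f_w(\pi)\le q(y(\pi))\le\rho\,f_w(\pi)\qquad\text{for all }\pi\in S_n .
\]
Then $m=\Omega(n^{1+2/d})$. For the QSPP, this gives $m=\Omega(n^2)$.
\end{corollary}

\begin{proof}
Take $a_I=b_J=1$ and all other entries zero, so that $f_w=2z_{IJ}$. The corresponding polynomials
show that $S_n$ is weakly $(m,d)$-encodable. Now apply~\eqref{eq:weak} with $T=1$.
\end{proof}

\section{Conclusion}

We have determined how far the reduction of Hu and Sotirov can be compressed by value preserving
and by algebraic reductions. By Theorem~\ref{thm:one}, at most $\mathcal{O}(n\log n/\log\log n)$ of
its $n^2$ arcs can be saved, even if paths are replaced by an arbitrary set of binary vectors. By
Theorem~\ref{thm:many}, using $T\le n^{\alpha n}$ instances with fixed $\alpha<1/2$ divides the
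optimal size by $(1+o(1))\,T^{1/n}$. Theorem~\ref{thm:higher} gives the optimal size up to a
constant factor for every fixed even order when $T^{1/n}=o(n)$.

Three questions remain open. We do not know whether $(n-1)^2$ variables are necessary for one
quadratic program when $n$ is large. For $T=n^{\alpha n}$ with $1/2\le\alpha<1$, we know the optimal
size only up to a constant factor. Finally, our bounds do not match for odd orders. For one cubic
program, they are $\Omega(n^{5/3})$ and $n^2$.

\end{document}
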